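# Randomized Linear Prices Are Approximately Optimal for Procuring Assortments of Substitute Products

Claude

*Autonomous unpublished manuscript*

A procurement agency posts a menu of differentiated products, consumers buy from it, and each supplier is paid its posted price for every unit sold. We ask how much consumer surplus this payment rule can lose, in the worst case, against a centralized mechanism with unrestricted transfers. Suppliers have independent private costs with finite support, demand is continuous, and consumers have an outside option. For every such demand system in which products are substitutes, a randomized linear-pricing mechanism attains at least 1/6 of the centralized optimum, and at least 1/5 with a single supplier. The mechanism is Bayesian incentive compatible, never prices below cost, and never compares the reports of different suppliers. No guarantee above 1/2 is possible. With $n$ complementary products, the guarantee for prices that cover costs falls to $O(1/n)$. Pay-as-bid auctions admit no constant guarantee: with one supplier and $m$ possible costs, their worst-case ratio is exactly $1/m$. If that supplier faces regular demand, a pay-as-bid auction with random admission attains 1/25 of the optimum, while the worst case for deterministic mechanisms remains $1/m$.

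## 1 Introduction

In a framework agreement, a procurement agency decides which products appear in a catalog and at what unit prices. Schools, hospitals and other buyers then order what they need and pay the suppliers directly. Because the agency neither pays subsidies nor collects fees, each price has two jobs. It tells consumers how much to buy, and it delivers the rent that induces a supplier to reveal his cost.

Saban and Weintraub (2021) model this problem and compare a sequence of increasingly constrained mechanisms: centralized allocation, two-part tariffs, linear pricing, and first-price auctions. Two-part tariffs match the centralized optimum. Under conditions on the cost distributions, so does linear pricing when demand is affine and its total is fixed. The reason is that purchases then depend only on price differences, which leaves the price level free to deliver rents. This freedom disappears when consumers can decline to buy. For that case Saban and Weintraub report small losses in numerical experiments with affine demand, and leave the theory open.

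We ask which steps in their sequence can be arbitrarily costly. There is reason to expect that linear pricing is one of them. The centralized mechanism in effect runs a separate optimal auction for each consumer, whereas a catalog offers everyone the same prices. Moreover, the optimal rents can far exceed the profit a supplier could earn at any unit price.

Our main result is that the cost of linear pricing is nevertheless bounded by a universal constant, provided that the agency may randomize. For any number of suppliers with independent, finitely supported costs, and any continuous demand for substitutes with an outside option, linear prices deliver at least 1/6 of the centralized consumer surplus. No assumption on hazard rates or demand curvature is needed. Each supplier chooses from his own menu of lotteries over prices and exclusion, and the outcome for his product does not depend on what his rivals choose.

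We then show that the constant cannot exceed 1/2, and that the result fails without substitutability or without randomization. It also fails for first-price auctions, even randomized ones. Thus the step from linear pricing to paying suppliers their bids can cost an unbounded factor. Table 1 collects these results.

| Mechanisms | Environment | Worst-case share of the centralized optimum |
|---|---|---|
| Randomized linear prices | $n$ suppliers, substitutes | between $1/6$ and $1/2$ |
| Randomized linear prices | one supplier | between $1/5$ and $1/2$; exactly $1/2$ with two costs |
| Randomized linear prices covering costs | $n$ suppliers, complements | at most $9/n$ |
| Pay-as-bid, random admission | one supplier, $m$ costs | exactly $1/m$ |
| Pay-as-bid, random admission | one supplier, regular demand | at least $1/25$ |
| Deterministic linear prices | one supplier, $m$ costs, regular demand | exactly $1/m$ |

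*Table 1: Guarantees in the model of Section 2. A demand curve $D$ is regular if $1/D$ is convex.*

**Related literature.** The model and the centralized benchmark are those of Saban and Weintraub (2021), who build on Myerson (1981) and Dana and Spier (1994). Their linear-pricing mechanisms are deterministic, and we enlarge this class by allowing lotteries. Choi et al. (2023) find optimal pay-as-bid assortment mechanisms in stylized symmetric models and study other cases numerically. We give worst-case guarantees over demand systems and cost distributions.

With one supplier, our benchmark is the mechanism of Baron and Myerson (1982) for a regulator who maximizes consumer surplus. Alonso and Matouschek (2008) and Amador and Bagwell (2022) study regulation without transfers and give conditions under which price caps are optimal. Wei and Zou (2025) allow taxes but not subsidies, and Kováč and Mylovanov (2009) study randomization in delegation. These papers characterize constrained optima under shape restrictions. We know of no earlier universal bound on what transfers add to consumer surplus, even with one supplier.

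Our work is also related to the approximation of gains from trade (Cai et al. 2021, Deng et al. 2022, Bei et al. 2026). Those guarantees count the sellers' profits, and the constant-factor mechanisms among them let the terms of trade depend on buyers' reports. Here only consumers' surplus counts, and prices cannot depend on any consumer's values. Our negative examples use the familiar device of equal-revenue demand spread over many scales. Related impossibility results appear in Blumrosen and Dobzinski (2021) for fixed prices and in Bergemann et al. (2022) for uniform monopoly pricing. Finally, our passage from one supplier to many adapts the marginal-contribution argument of Vetta (2002).

## 2 Model

**Suppliers.** There are $n$ risk-neutral suppliers, each with one product. Supplier $i$ has a private unit cost $\theta_i$, which takes finitely many values $0<\theta_i^1<\dots<\theta_i^{m_i}$ with probabilities $f_i^k>0$. Costs are independent. We write $F_i^k=\sum_{j\le k}f_i^j$.

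**Consumers.** Quantities $\boldsymbol x\in\mathcal X\subseteq\mathbb R_+^n$ give gross consumer surplus $GCS(\boldsymbol x)$. A menu is a price vector $\boldsymbol p\in[0,\infty]^n$, where $p_i=\infty$ means that product $i$ is excluded and forces $x_i=0$. Consumer surplus is

$$S(\boldsymbol p)=\max_{\boldsymbol x\in\mathcal X}\{GCS(\boldsymbol x)-\boldsymbol p\cdot\boldsymbol x\},$$

with the convention $\infty\cdot0=0$. Demand $\boldsymbol d(\boldsymbol p)$ is a maximizer. We keep the following assumption throughout.

**Assumption 2.1 (Outside option and continuity).** *We have $\boldsymbol 0\in\mathcal X$ and $GCS(\boldsymbol 0)=0$. The functions $S$, $d_i$ and $p_id_i$ are finite and continuous on $[0,\infty]^n$.*

Surplus is therefore measured relative to an empty catalog. The function $S$ is convex and nonincreasing, with subgradient $-\boldsymbol d$. Hence $d_i$ is nonincreasing in $p_i$, and the *marginal contribution* of product $i$ is

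$$G_i(\boldsymbol p):=S(\boldsymbol p)-S(\infty,\boldsymbol p_{-i})=\int_{p_i}^\infty d_i(y,\boldsymbol p_{-i})\,dy.\tag{1}$$

One may equally start from a convex nonincreasing $S$ with these continuity properties and $S(\infty,\dots,\infty)=0$. It is generated by $GCS(\boldsymbol x)=\inf_{\boldsymbol p\ge0}\{S(\boldsymbol p)+\boldsymbol p\cdot\boldsymbol x\}$ on $\mathbb R^n_+$.

**Assumption 2.2 (Substitutes).** *For $j\ne i$, the demand $d_i$ is nondecreasing in $p_j$.*

**Example 2.1 (Discrete choice).** Each consumer buys at most one unit and has values $(w_1,\dots,w_n)$ with finite means, so that $S(\boldsymbol p)=\mathbb E\max_i(w_i-p_i)_+$. Both assumptions hold if each $w_i$ and each difference $w_i-w_j$, $i\neq j$, is atomless. Values may be arbitrarily correlated. This covers logit, nested logit and probit demand, as well as the Hotelling model with two suppliers at the endpoints and a finite reservation value.

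**Example 2.2 (Affine demand).** Let $\mathcal X=\mathbb R^n_+$ and $GCS(\boldsymbol x)=\boldsymbol c'\boldsymbol x-\frac12\boldsymbol x'\Gamma^{-1}\boldsymbol x$. Here $\boldsymbol c\ge0$, and $\Gamma$ is symmetric and positive definite with nonpositive off-diagonal entries. Since $\Gamma^{-1}$ has nonnegative entries, $d_i=0$ whenever $p_i\ge c_i$, and Assumption 2.1 follows. By duality, $S(\boldsymbol p)=\min_{\boldsymbol y\le\boldsymbol p}\frac12(\boldsymbol c-\boldsymbol y)'\Gamma(\boldsymbol c-\boldsymbol y)$. Partial minimization over a sublattice preserves submodularity (Topkis 1978), which gives Assumption 2.2.

**Auctioneer.** The auctioneer maximizes expected consumer surplus. Let $X_i^k$ and $T_i^k$ be supplier $i$'s expected quantity and payment when he reports $\theta_i^k$ and the others report truthfully. Every mechanism must be incentive compatible (IC) and individually rational (IR):

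$$T_i^k-\theta_i^kX_i^k\ \ge\ \max\{0,\ T_i^j-\theta_i^kX_i^j\}\qquad\text{for all }i,j,k.$$

Adding two IC constraints shows that, for $j<k$,

$$X_i^j\ge X_i^k\qquad\text{and}\qquad T_i^j-T_i^k\ge\theta_i^j(X_i^j-X_i^k)\ge0.\tag{2}$$

A *centralized* mechanism chooses quantities and payments freely. A *linear-pricing* mechanism maps reports to a probability distribution over menus $\boldsymbol p$. Supplier $i$ then sells $d_i(\boldsymbol p)$ and receives $p_id_i(\boldsymbol p)$, and the auctioneer obtains $\mathbb E\,S(\boldsymbol p)$.

We call a linear-pricing mechanism *ex-post IR* if $p_i\ge\theta_i$ almost surely under truthful reports. We call it *separate* if prices are drawn independently given the reports, and the law of $p_i$ depends only on supplier $i$'s report.

## 3 Centralized Procurement

We first recall the benchmark. For nonincreasing quantities $X^1\ge\dots\ge X^m\ge X^{m+1}:=0$ of one supplier, define the *minimal payments*

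$$T^k=\sum_{j\ge k}\theta^j(X^j-X^{j+1})=\theta^kX^k+\sum_{j>k}(\theta^j-\theta^{j-1})X^j.\tag{3}$$

These satisfy IC and IR. Indeed, type $k$ earns $\sum_{j\ge h}(\theta^j-\theta^k)(X^j-X^{j+1})$ by reporting $h$, which is largest, and nonnegative, at $h=k$.

Let $\Phi_i$ be the lower convex envelope of the origin and the points $(F_i^k,F_i^k\theta_i^k)$. The *ironed virtual cost* $v_i^k$ is the slope of $\Phi_i$ on $[F_i^{k-1},F_i^k]$. It is nondecreasing in $k$. Write $\boldsymbol v(\boldsymbol\theta)$ for the vector of ironed virtual costs.

**Proposition 3.1.** *We have $v_i^k\ge\theta_i^k$, and the optimal centralized consumer surplus is*

$$OPT(Cent)=\mathbb E\,S(\boldsymbol v(\boldsymbol\theta)).$$

*It is attained by the allocation $\boldsymbol d(\boldsymbol v(\boldsymbol\theta))$ with minimal payments.*

This is Proposition 3.1 of Saban and Weintraub (2021) combined with standard ironing. Appendix A gives the short proof. In Example 2.1 the benchmark equals $\mathbb E\max_i(w_i-v_i)_+$, which is what consumers would obtain if each ran an optimal auction tailored to her own values.

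## 4 Decentralized Procurement

Our main result is the following.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, there is a separate, IC, ex-post IR linear-pricing mechanism whose expected consumer surplus is at least $OPT(Cent)/6$. If $n=1$, the guarantee is $OPT(Cent)/5$.*

We construct the mechanism for one supplier and then apply the construction to each supplier's residual demand.

### 4.1 One Supplier

With one supplier we drop the index $i$ and write $D$ for demand and $V(p)=\int_p^\infty D$ for consumer surplus. Assumption 2.1 says that $D$ is continuous, nonincreasing and integrable, with $pD(p)\to0$ as $p\to\infty$.

In the optimal centralized mechanism, type $k$ sells $x_k=D(v^k)$ and receives the minimal payment $t_k$. Consumers are left with

$$s_k=V(v^k)+v^kx_k-t_k,\qquad\text{where}\quad\sum_kf^ks_k=OPT(Cent).$$

Let $\Pi_k=\max_{p\ge\theta^k}(p-\theta^k)D(p)$ be the monopoly profit of type $k$. The guarantee holds type by type.

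**Proposition 4.1.** *With one supplier, there is an IC, ex-post IR linear-pricing mechanism in which every type $k$ generates expected consumer surplus at least $s_k/5$ and earns at least $\Pi_k/5$.*

The proof is in Appendix B. To explain it, let lotteries have any total mass for the moment, since we can rescale them at the end. Define

$$\ell(r)=r\quad(0<r\le1),\qquad\ell(r)=1+\log r\quad(r\ge1).$$

For each type with $s_k>0$ we find a number $r$ and two lotteries, one for each job of a price. The first reproduces the supplier's contract $(x_k,t_k)$, but has mass $\ell(r)$. The second has mass one and reproduces the consumers' surplus $s_k$, but sells $\ell(1/r)$ times the intended quantity, which raises the rents owed to lower-cost types. Either distortion can be arbitrarily large, but they are never large together.

This tradeoff is favorable enough because the weight $\omega(\rho)=\min\{\rho^{-1},\rho^{-2}\}$ satisfies

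$$\int_r^\infty\omega(\rho)\,d\rho=\ell(1/r),\qquad\int_0^\infty\ell(\rho)\,\omega(\rho)\,d\rho=3.\tag{4}$$

For each level $\rho$ we form an IC scheme from the first lotteries of the types with $r\le\rho$. We add these schemes with weights $\omega$, together with one unit of unregulated monopoly pricing. By (4), the sum has mass at most 4 and gives each type enough quantity to accommodate his second lottery. We insert that lottery by an exchange that preserves his expected quantity and revenue, and hence all incentives. The exchange uses at most one more unit of mass.

### 4.2 Many Suppliers

In a separate mechanism, supplier $i$ faces the residual demand $\mathbb E\,d_i(\cdot,\boldsymbol p_{-i})$. The consumer surplus under this curve is his expected marginal contribution. A fixed-point argument gives lotteries under which the guarantee of Proposition 4.1 holds in expectation for all suppliers at once.

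Substitutability is then used twice. The marginal contributions sum to at most total surplus. In addition, the centralized optimum exceeds total surplus by at most the sum of the single-supplier optima for the residual demands. These two facts turn the factor 5 into 6. Appendix C gives the details.

The mechanism uses rivals' cost distributions, but not their reports. Comparing reports, paying lump sums and dictating allocations are thus jointly worth at most a factor of 6.

### 4.3 Limits of the Guarantee

A constant loss is unavoidable, even if prices below cost are allowed.

**Proposition 4.2.** *With one supplier and two possible costs, the infimum over instances of the ratio of optimal linear-pricing surplus to $OPT(Cent)$ is exactly $1/2$.*

In the hard instance, serving consumers well when cost is high gives the supplier a large revenue, which the auctioneer cannot tax away. The low-cost type must be offered as much. However, the low prices that make this type valuable to consumers raise almost no revenue. Any probability spent serving consumers in the first state must therefore be spent paying the supplier in the second.

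When products are complements, these losses accumulate.

**Proposition 4.3.** *For every $n$ there is an instance satisfying Assumption 2.1, with two costs per supplier and each $d_i$ nonincreasing in all prices, in which every ex-post IR linear-pricing mechanism attains at most $(9/n)\,OPT(Cent)$.*

Both propositions are proved in Appendix D.

## 5 First-Price Auction Implementation

In Theorem 4.1 a supplier does not know his price when he reports. In a first-price auction he does, since his bid is the price. We study this restriction with one supplier.

A *pay-as-bid* mechanism is an admission rule $q:[0,\infty)\to[0,1]$. The supplier either abstains or bids some $b$, in which case his product is listed at price $b$ with probability $q(b)$. Each type uses an optimal, possibly mixed, strategy, with ties resolved as the auctioneer prefers. Deterministic linear-pricing mechanisms correspond to rules with values in $\{0,1\}$: admit exactly the prices that the mechanism assigns to some report.

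**Theorem 5.1.** *With one supplier and $m$ possible costs, a deterministic pay-as-bid mechanism attains $OPT(Cent)/m$. For every $\varepsilon>0$, there is such an instance, with strictly increasing virtual costs, in which no pay-as-bid mechanism attains more than $(1/m+\varepsilon)\,OPT(Cent)$.*

Combined with Theorem 4.1, this shows that linear pricing can beat every first-price auction by an arbitrarily large factor. The obstruction is (2): lower-cost types must earn weakly more revenue. If the prices that are best for consumers raise little revenue, serving one type at such a price forces the auctioneer almost to exclude the more expensive types. A price lottery avoids this by occasionally granting the low-cost type a high price.

Call demand *regular* if $1/D$ is convex on the interval where $D>0$. For strictly decreasing demand, this is the usual condition that revenue be concave in quantity. Under regularity, the price need not be random, but admission must be.

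**Theorem 5.2.** *Consider one supplier with regular demand.*

1. *Some pay-as-bid mechanism attains at least $OPT(Cent)/25$.*
2. *For every $m$ and $\varepsilon>0$, there is such an instance, with $m$ costs and strictly increasing virtual costs, in which no deterministic linear-pricing mechanism attains more than $(1/m+\varepsilon)\,OPT(Cent)$.*

Both theorems are proved in Appendix E. The second supports a point made by Saban and Weintraub (2021) about competition *for* the market. Letting the chance of admission depend on the bid can improve on every public reserve price by an unbounded factor, even when the supplier has no rival.

## 6 Conclusions and Extensions

For continuous substitute demand with an outside option, randomized linear pricing loses at most a constant factor against centralized procurement. Deterministic pricing and first-price auctions have no such guarantee. Our negative examples use costs that range over many orders of magnitude, so they are consistent with the small losses found numerically for affine demand.

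We have not determined the best constant. It lies in $[1/6,1/2]$ in general and in $[1/5,1/2]$ for one supplier. With several suppliers our mechanism comes from a fixed point, and we do not give an efficient algorithm for it. It also remains open whether a constant guarantee is possible in dominant strategies.

## References

R. Alonso and N. Matouschek. Optimal delegation. *Review of Economic Studies*, 75(1):259–293, 2008.

M. Amador and K. Bagwell. Regulating a monopolist with uncertain costs without transfers. *Theoretical Economics*, 17(4):1719–1760, 2022.

D. P. Baron and R. B. Myerson. Regulating a monopolist with unknown costs. *Econometrica*, 50(4):911–930, 1982.

X. Bei, W. Wu, and S. Zhou. The power of simple mechanisms: A tight $e$-approximation for gains from trade in matching markets. arXiv:2609.37997, 2026.

D. Bergemann, F. Castro, and G. Y. Weintraub. Third-degree price discrimination versus uniform pricing. *Games and Economic Behavior*, 131:275–291, 2022.

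L. Blumrosen and S. Dobzinski. (Almost) efficient mechanisms for bilateral trading. *Games and Economic Behavior*, 130:369–383, 2021.

Y. Cai, K. Goldner, S. Ma, and M. Zhao. On multi-dimensional gains from trade maximization. In *Proceedings of SODA*, 2021.

J. Choi, D. Saban, and G. Y. Weintraub. The design of optimal pay-as-bid procurement mechanisms. *Manufacturing & Service Operations Management*, 25(2), 2023.

J. D. Dana and K. E. Spier. Designing a private industry: Government auctions with endogenous market structure. *Journal of Public Economics*, 53(1):127–147, 1994.

Y. Deng, J. Mao, B. Sivan, and K. Wang. Approximately efficient bilateral trade. In *Proceedings of STOC*, 2022.

I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 3(1):170–174, 1952.

E. Kováč and T. Mylovanov. Stochastic mechanisms in settings without monetary transfers: The regular case. *Journal of Economic Theory*, 144(4):1373–1395, 2009.

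R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

D. Saban and G. Y. Weintraub. Procurement mechanisms for assortments of differentiated products. *Operations Research*, 69(3):795–820, 2021.

D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *Proceedings of FOCS*, 2002.

J. Wei and D. Zou. Regulating a monopolist without subsidy. arXiv:2512.06525, 2025.

# Main Appendix

## A Proof of Proposition 3.1

Fix a supplier and drop his index. The slope $v^k$ is that of a chord between points with indices $j<k\le h$, where index 0 denotes the origin. Hence

$$v^k=\frac{F^h\theta^h-F^j\theta^j}{F^h-F^j}\ge\theta^h\ge\theta^k.$$

By (2) and the IR constraint of the highest type, payments are at least those in (3). Therefore

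$$\sum_kf^kT^k\ \ge\ \sum_kF^k\theta^k(X^k-X^{k+1})\ \ge\ \sum_k\Phi(F^k)(X^k-X^{k+1})=\sum_kf^kv^kX^k.$$

It follows that expected consumer surplus is at most $\mathbb E[GCS(\boldsymbol x)-\boldsymbol v\cdot\boldsymbol x]\le\mathbb E\,S(\boldsymbol v)$.

The allocation $\boldsymbol d(\boldsymbol v)$ has nonincreasing interim quantities, so minimal payments are feasible and make the first displayed inequality tight. If $\Phi(F^k)<F^k\theta^k$, then $k<m$ and $v^k=v^{k+1}$, so $X^k=X^{k+1}$. The second inequality is therefore tight as well. □

## B Proof of Proposition 4.1

For a finite nonnegative measure $\mu$ on $[0,\infty)$, let $|\mu|$ be its mass, and define its quantity, revenue and consumer surplus by

$$X(\mu)=\int D\,d\mu,\qquad T(\mu)=\int pD(p)\,d\mu,\qquad C(\mu)=\int V\,d\mu.$$

A *scheme* assigns to each type $k$ a measure $\mu_k$ on $[\theta^k,\infty)$. It is IC if the pairs $(X(\mu_k),T(\mu_k))$ satisfy the IC constraints. Nonnegative combinations of IC schemes are IC. An IC scheme with all masses at most one is an ex-post IR mechanism, with the remaining probability placed on exclusion.

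It thus suffices to find an IC scheme in which every type $k$ has mass at most 5, consumer surplus at least $s_k$, and profit at least $\Pi_k$. We write $\delta_p$ for the unit mass at $p$.

### B.1 Preliminary Lemmas

If $x_k=0$, then $V(v^k)=t_k=0$, so $s_k=0$. Hence $s_k>0$ implies $x_k>0$, and in that case we set $\tau_k=t_k/x_k\ge\theta^k$.

**Lemma B.1.** *If $s_k>0$, there are $r_k\in(0,\infty)$ and measures $\alpha_k$ on $[\theta^k,\infty)$ and $\beta_k$ on $[\tau_k,\infty)$ such that*

$$|\alpha_k|=\ell(r_k),\qquad X(\alpha_k)=x_k,\qquad T(\alpha_k)=t_k,$$

$$|\beta_k|=1,\qquad X(\beta_k)=\ell(1/r_k)\,x_k,\qquad C(\beta_k)=s_k.$$

*Proof.* Drop the index $k$. Recall that $x=D(v)$ and $s=V(v)+(v-\tau)x$.

*Case $\tau\le v$.* Put $r=x/D(\tau)\le1$ and $\alpha=r\delta_\tau$. This $\alpha$ has the required mass, quantity and revenue.

Let $\beta$ have distribution function equal to 0 below $\tau$, to $x/D(y)$ for $y\in[\tau,v]$, and to 1 above $v$. By Fubini's theorem,

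$$C(\beta)=\int_0^\infty D(y)\,\beta([0,y])\,dy=(v-\tau)x+V(v)=s.$$

The atom at $\tau$ contributes $x$ to the quantity, so

$$X(\beta)=x+\int_\tau^vD\;d(x/D)=x+x\log\frac{D(\tau)}{x}=\ell(1/r)\,x.$$

*Case $\tau>v$.* Now $0<s<V(v)$, so $V(b)=s$ for some $b>v$, and $D(b)>0$. Put $r=x/D(b)\ge1$ and $\beta=\delta_b$. Then $C(\beta)=s$ and $X(\beta)=x/r=\ell(1/r)\,x$.

Let $\alpha$ be $\delta_b$ plus the Stieltjes measure $-d\log D$ on $[v,b]$. Its mass is $1+\log r$, and its quantity is $D(b)+(D(v)-D(b))=x$. Integrating by parts,

$$T(\alpha)=bD(b)-\int_v^by\,dD(y)=vx+V(v)-V(b)=t.$$

Finally, $\alpha$ is supported on $[v,b]$, so $\tau=T(\alpha)/X(\alpha)\le b$. Thus $\beta$ is supported on $[\tau,\infty)$. □

**Lemma B.2.** *For $\rho>0$, let $K_\rho=\{k:s_k>0,\ r_k\le\rho\}$. There is an IC scheme $\sigma^\rho$, depending on $\rho$ only through $K_\rho$ and equal to zero if $K_\rho$ is empty, such that $|\sigma_k^\rho|\le\ell(\rho)$ for all $k$, and*

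$$X(\sigma_k^\rho)=x_k,\qquad T(\sigma_k^\rho)\le t_k\qquad\text{for }k\in K_\rho.$$

*Proof.* Let $j(k)$ be the smallest element of $K_\rho$ that is at least $k$. Put $y_k=x_{j(k)}$, or $y_k=0$ if there is no such element. The sequence $y$ is nonincreasing, and $y_k\le x_k$ with equality on $K_\rho$.

Let $\hat t$ be the minimal payments for $y$. The first expression in (3) gives $\hat t_k=\hat t_{j(k)}$, or $\hat t_k=0$ if $j(k)$ does not exist. The second gives $\theta^jx_j\le\hat t_j\le t_j$ for $j\in K_\rho$.

For $j\in K_\rho$, consider the measure $(x_j/D(\theta^j))\,\delta_{\theta^j}$. It has quantity $x_j$ and revenue $\theta^jx_j$. Its mass is at most $|\alpha_j|$, because $x_j=X(\alpha_j)\le|\alpha_j|D(\theta^j)$. Some convex combination of this measure and $\alpha_j$ therefore has quantity $x_j$, revenue $\hat t_j$, and mass at most $\ell(r_j)\le\ell(\rho)$. Call it $\sigma_j^\rho$.

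For the other types put $\sigma_k^\rho=\sigma^\rho_{j(k)}$, or zero if $j(k)$ does not exist. Since $j(k)\ge k$, each $\sigma^\rho_k$ is supported on $[\theta^k,\infty)$. The scheme has quantities $y$ and revenues $\hat t$, so it is IC. □

### B.2 Proof of the Proposition

**Step 1: An IC scheme of mass at most 4.** Let $p_k^*\ge\theta^k$ be a monopoly price for type $k$. The scheme $(\delta_{p_k^*})_k$ is IC. Define

$$\mu_k^0=\delta_{p_k^*}+\int_0^\infty\sigma_k^\rho\,\omega(\rho)\,d\rho.$$

The scheme $\sigma^\rho$ takes finitely many values and vanishes for small $\rho$. Hence $\mu^0$ is a finite nonnegative combination of IC schemes, and is IC. By (4), $|\mu_k^0|\le4$. All prices cover cost, so type $k$ earns at least $\Pi_k$.

If $s_k\le0$, set $\mu_k=\mu_k^0$. For each other type we modify $\mu^0_k$ while keeping its quantity and revenue. Fix such a type and drop the index. Since $D(v)>0$ and $D$ is continuous, we have $\Pi>0$ and $p^*>\theta$.

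**Step 2: Exchanges that preserve profit.** For a measure $\nu$ on $[\theta,\infty)$, define

$$\nu^*=\frac{T(\nu)-\theta X(\nu)}{\Pi}\,\delta_{p^*},\qquad\Delta(\nu)=p^*X(\nu)-T(\nu).$$

The measures $\nu$ and $\nu^*$ give this type the same profit. No price earns more than $\Pi$, so $|\nu^*|\le|\nu|$. Using $\Pi=(p^*-\theta)D(p^*)$, we obtain

$$X(\nu)-X(\nu^*)=\frac{\Delta(\nu)}{p^*-\theta}.\tag{5}$$

**Step 3: Two exchanges whose effects on quantity cancel.** Let $\gamma$ be the image of $\beta$ under $p\mapsto\min\{p,p^*\}$. It is supported on $[\theta,\infty)$, has mass one, and satisfies $C(\gamma)\ge s$. By Lemma B.1,

$$0\le\Delta(\gamma)=\int(p^*-p)_+D(p)\,d\beta\le(p^*-\tau)_+\,\ell(1/r)\,x.$$

Let $\sigma=\int_r^\infty\sigma^\rho\,\omega(\rho)\,d\rho$. Our type belongs to $K_\rho$ for every $\rho\ge r$. Lemma B.2 and (4) thus give $X(\sigma)=\ell(1/r)\,x$ and $T(\sigma)\le\ell(1/r)\,t$, so that

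$$\Delta(\sigma)\ge(p^*-\tau)\,\ell(1/r)\,x.$$

If $\Delta(\gamma)=0$, put $\lambda=0$. Otherwise $p^*>\tau$ and $\Delta(\sigma)\ge\Delta(\gamma)>0$, and we put $\lambda=\Delta(\gamma)/\Delta(\sigma)$. In both cases $\lambda\in[0,1]$ and $\lambda\Delta(\sigma)=\Delta(\gamma)$. Define

$$\mu=\mu^0+(\gamma-\gamma^*)-\lambda(\sigma-\sigma^*).$$

**Step 4: Verification.** We have $\mu^0\ge\delta_{p^*}+\sigma$ and $\gamma^*\le\delta_{p^*}$. Hence $\mu\ge\gamma$, so $\mu$ is a nonnegative measure on $[\theta,\infty)$ with $C(\mu)\ge s$. Since $|\sigma^*|\le|\sigma|$, its mass is at most $|\mu^0|+1\le5$.

The measures $\mu$ and $\mu^0$ give the same profit by Step 2, and the same quantity by (5) and the choice of $\lambda$. They therefore give the same revenue. The scheme $(\mu_k)_k$ is thus IC, and dividing it by 5 proves the proposition. □

## C Proof of Theorem 4.1

The case $n=1$ follows by averaging Proposition 4.1 over types. For general $n$ we need two consequences of substitutability.

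**Lemma C.1.** *Under Assumption 2.2, all menus $\boldsymbol p$ and $\boldsymbol v$ satisfy*

$$\sum_iG_i(\boldsymbol p)\le S(\boldsymbol p),\qquad S(\boldsymbol v)\le S(\boldsymbol p)+\sum_iG_i(v_i,\boldsymbol p_{-i}).$$

*Proof.* By (1), $G_i$ is nondecreasing in $\boldsymbol p_{-i}$. Removing the products one at a time gives

$$S(\boldsymbol p)=\sum_iG_i(\infty,\dots,\infty,p_i,\dots,p_n)\ge\sum_iG_i(\boldsymbol p).$$

For the second inequality, lower the coordinates of $\boldsymbol p$ one at a time to those of the coordinatewise minimum $\boldsymbol p\wedge\boldsymbol v$. Step $i$ changes nothing if $v_i\ge p_i$. Otherwise it raises $S$ by $\int_{v_i}^{p_i}d_i(y,\boldsymbol p'_{-i})\,dy$ for some $\boldsymbol p'\le\boldsymbol p$, which is at most $G_i(v_i,\boldsymbol p_{-i})$. Finally, $S(\boldsymbol v)\le S(\boldsymbol p\wedge\boldsymbol v)$. □

**Step 1: A fixed point.** Let $M_i$ be the set of tuples $(\mu_i^k)_k$ in which $\mu_i^k$ is a probability measure on $[\theta_i^k,\infty]$. With the weak topology, $M=\prod_iM_i$ is a nonempty compact convex subset of a locally convex Hausdorff space.

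Given $\mu\in M$, draw the prices $p_j$ independently with laws $\sum_kf_j^k\mu_j^k$, and define

$$D_i^\mu(p)=\mathbb E\,d_i(p,\boldsymbol p_{-i}),\qquad V_i^\mu(p)=\mathbb E\,G_i(p,\boldsymbol p_{-i})=\int_p^\infty D_i^\mu.$$

By Assumption 2.1, $D_i^\mu$ is continuous, nonincreasing and integrable, and $pD_i^\mu(p)\to0$.

Let $\Psi_i(\mu)$ consist of the $\nu\in M_i$ that are IC for a single supplier with demand $D_i^\mu$ and satisfy

$$\sum_kf_i^k\int V_i^\mu\,d\nu^k\ \ge\ \frac15\sum_kf_i^kV_i^\mu(v_i^k).\tag{6}$$

This set is nonempty by Propositions 3.1 and 4.1. It is convex because the constraints are linear in $\nu$. Every term in these finitely many constraints is the integral of a continuous function on the compact space $[0,\infty]^n$ against a product measure, so it is jointly continuous in $(\mu,\nu)$. Hence $\Psi=\prod_i\Psi_i$ has a closed graph.

A correspondence from such a set $M$ to itself with a closed graph and nonempty convex values has a fixed point (Glicksberg 1952). Let $\mu\in\Psi(\mu)$.

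**Step 2: The guarantee.** Consider the separate mechanism that draws $p_i$ from $\mu_i^k$ when supplier $i$ reports $\theta_i^k$. It is ex-post IR by the definition of $M_i$. It is IC because $D_i^\mu$ is supplier $i$'s expected demand when the others are truthful.

Let $A=\mathbb E\,S(\boldsymbol p)$ be its consumer surplus. Both $\theta_i$ and $p_i$ are independent of $\boldsymbol p_{-i}$, so (6) reads

$$\mathbb E\,G_i(v_i(\theta_i),\boldsymbol p_{-i})\le5\,\mathbb E\,G_i(\boldsymbol p).$$

By Proposition 3.1 and Lemma C.1,

$$OPT(Cent)\le A+\sum_i\mathbb E\,G_i(v_i(\theta_i),\boldsymbol p_{-i})\le A+5\sum_i\mathbb E\,G_i(\boldsymbol p)\le6A.\qquad\square$$

## D Proofs of Propositions 4.2 and 4.3

### D.1 Preliminary Lemmas

The next two lemmas concern one supplier and are also used in Appendix E. Write $R(p)=pD(p)$.

**Lemma D.1.** *With $m$ costs, some take-it-or-leave-it price attains at least $OPT(Cent)/m$.*

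*Proof.* The price $\theta^k$ is accepted by the types $j\le k$ and yields $F^kV(\theta^k)\ge f^kV(v^k)$. The right-hand sides sum to $OPT(Cent)$. □

**Lemma D.2.** *Let $N\ge2$. Suppose that $R\le1$ and that*

$$V_k:=V(\theta^k)=N^{m+1-k},\qquad f^k=\kappa/V_k,$$

*where $\kappa$ is the normalizing constant. Then virtual costs are strictly increasing before ironing, and $OPT(Cent)\ge m\kappa(1-1/N)$.*

*Proof.* Since $R\le1$, we have $V(2p)\ge V(p)-\log2$. As $V_k-V_{k+1}\ge2$, this implies $\theta^{k+1}>2\theta^k$. Also $F^{k-1}\le f^k$, so the unironed virtual cost $\theta^k+F^{k-1}(\theta^k-\theta^{k-1})/f^k$ lies in $[\theta^k,2\theta^k]$. It is thus strictly increasing and equals $v^k$. Finally, $f^kV(v^k)\ge f^k(V_k-1)\ge\kappa(1-1/N)$. □

### D.2 Proof of Proposition 4.2

Lemma D.1 gives the lower bound. For the upper bound, let $\theta^2=1$ and define

$$V(p)=\begin{cases}N^2\exp\big((1-p/\theta^1)/N^3\big)&0\le p\le\theta^1,\\[2pt]\sqrt{N^2+2N\log(1/p)}&\theta^1\le p\le1,\\[2pt]N-\log p&1\le p\le e^{N-1},\\[2pt]e^{N-1}/p&p\ge e^{N-1},\end{cases}\tag{7}$$

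where $\theta^1$ is the price at which the second expression equals $N^2$.

This function is continuously differentiable. On the four pieces, $D/V$ is a constant, $N/(pV^2)$, $1/(pV)$ and $1/p$, respectively. Each is nonincreasing, since $(pV^2)'=V^2-2N\ge0$ on the second piece and $(pV)'=V-1\ge0$ on the third. So $V$ is log-convex, and in particular convex.

Revenue $R$ is at most $1/N$ on the first piece, and equals $N/V$, $1$ and $V$ on the others. Thus $R\le1$. Choose probabilities as in Lemma D.2 with $m=2$. We claim that, for all $p\in[0,\infty]$,

$$V\le N^2(1-R)+2N,\qquad V\le NR+2(1-p)_+D.\tag{8}$$

For the first inequality, if $p\ge\theta^1$, then $V\le N^2$ and $VR\le N$, and we write $V=V(1-R)+VR$. If $p<\theta^1$, use $V\le N^2+1$ and $R\le1/N$.

The second inequality is immediate for $p\ge1$. For $p<1$ we have $N(1-R)\le V-N$. Indeed, the left side equals $R(V-N)$ on the second piece, and is at most $N\le V-N$ on the first. Hence $V\le NR+2(V-N)$, and $V-N=\int_p^1D\le(1-p)D(p)$.

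Now let $C^k$ be the expected consumer surplus generated by type $k$ in a linear-pricing mechanism. The high type's IR constraint implies that, under his lottery,

$$\mathbb E[(1-p)_+D]\le\mathbb E[(p-1)_+D]\le1.$$

So (8) gives $C^1\le N^2(1-T^1)+2N$ and $C^2\le NT^2+2$. By (2), $T^1\ge T^2$. Expected consumer surplus is therefore

$$\kappa\Big(\frac{C^1}{N^2}+\frac{C^2}{N}\Big)\le\kappa\Big(1+\frac4N\Big).$$

Since $OPT(Cent)\ge2\kappa(1-1/N)$, letting $N\to\infty$ completes the proof. □

### D.3 Proof of Proposition 4.3

Give every supplier the cost distribution just used, and let $S(\boldsymbol p)=\prod_iV(p_i)$ with $V$ as in (7). This function is log-convex, hence convex, and satisfies Assumption 2.1. The demand $d_i=D(p_i)\prod_{j\ne i}V(p_j)$ is nonincreasing in all prices. By independence and Lemma D.2,

$$OPT(Cent)\ge(2\kappa)^n(1-1/N)^n.$$

In an ex-post IR mechanism, $a_i:=V(p_i)/V(\theta_i)$ lies in $[0,1]$. Let $W(\boldsymbol\theta)=\mathbb E[\prod_ia_i\mid\boldsymbol\theta]\le1$. Expected consumer surplus is $\kappa^n\sum_{\boldsymbol\theta}W(\boldsymbol\theta)$, and

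$$T_i^k=\kappa^{n-1}\sum_{\boldsymbol\theta:\,\theta_i=\theta^k}\mathbb E\Big[R(p_i)\prod_{j\ne i}a_j\ \Big|\ \boldsymbol\theta\Big].$$

By (8), $R(p_i)\ge a_i$ when $\theta_i$ is high, and $R(p_i)\le1-a_i+2/N$ when it is low. Let $H(\boldsymbol\theta)$ be the number of high costs. Summing the inequalities $T_i^2\le T_i^1$ over $i$ gives

$$\sum_{\boldsymbol\theta}H(\boldsymbol\theta)W(\boldsymbol\theta)\le\sum_{\boldsymbol\theta}\mathbb E\Big[\sum_i(1-a_i)\prod_{j\ne i}a_j+\frac{2n}N\ \Big|\ \boldsymbol\theta\Big]\le2^n\Big(1+\frac{2n}N\Big).$$

The last step holds because the inner sum is the probability of exactly one failure among independent trials with success probabilities $a_i$.

By Chebyshev's inequality, at most $2^n\cdot4/n$ profiles have $H<n/4$. Treating these and the remaining profiles separately,

$$\sum_{\boldsymbol\theta}W(\boldsymbol\theta)\le2^n\Big(\frac8n+\frac8N\Big).$$

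For large $N$, the ratio to $OPT(Cent)$ is thus at most $9/n$. □

## E Proofs of Theorems 5.1 and 5.2

### E.1 Proof of Theorem 5.1

The first statement is Lemma D.1, with a rule that admits a single bid. For the second, let

$$V(p)=\sqrt{1+\log(1/p)}\ \ \text{on }[\theta^1,1],\qquad V(p)=e^{-(p-1)/2}\ \ \text{on }[1,\infty),$$

and keep $D$ constant below $\theta^1$. Choose costs and probabilities as in Lemma D.2. Demand is continuous and nonincreasing, $R\le1$, and $R=1/(2V)$ on $[\theta^1,1]$.

Fix an admission rule $q$. Call a bid *active* for type $k$ if it is optimal for him and has positive admission probability. Such a bid is at least $\theta^k$, since he can abstain. Each type therefore contributes at most $f^kV_k=\kappa$ to expected consumer surplus.

Let $j$ be the smallest type with an active bid $b$ such that $V(b)\ge V_j/\sqrt N$. Every type below $j$ contributes at most $\kappa/\sqrt N$. If there is no such $j$, this bound holds for all types.

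If $j$ exists, then $b\in[\theta^1,1]$ because $V(b)>1$. Let $b'$ be an active bid of a type $k>j$. Type $j$ weakly prefers $b$ to $b'$, and type $k$ has the reverse preference. The argument for (2) then gives

$$q(b')R(b')\le q(b)R(b)\le\frac{\sqrt N}{2V_j}.$$

If $b'\le1$, it follows that

$$q(b')V(b')=2\,q(b')R(b')\,V(b')^2\le\frac{\sqrt N\,V_k^2}{V_j}\le\frac{V_k}{\sqrt N}.$$

If $b'>1$, the same bound holds because $V(b')<1$. So every type above $j$ also contributes at most $\kappa/\sqrt N$.

Expected consumer surplus is thus at most $\kappa(1+m/\sqrt N)$. By Lemma D.2, its ratio to $OPT(Cent)$ is at most $1/m+\varepsilon$ for large $N$. □

### E.2 Proof of Theorem 5.2

**Part 1.** Let $\mu_k$ be the lotteries of Proposition 4.1, viewed as measures of mass at most one on finite prices. Use the notation of Appendix B. If $X(\mu_k)=0$, then $T(\mu_k)=C(\mu_k)=0$, and we let type $k$ abstain. Otherwise put

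$$b_k=\frac{T(\mu_k)}{X(\mu_k)}\ge\theta^k,\qquad q_k=\frac{X(\mu_k)}{D(b_k)}.$$

The price $b_k$ is the mean of the probability measure $D\,d\mu_k/X(\mu_k)$, so $D(b_k)>0$. Jensen's inequality for $1/D$ gives $q_k\le|\mu_k|\le1$. Listing the product at $b_k$ with probability $q_k$ gives the same quantity and revenue as $\mu_k$.

Define $q(b)=\max\{q_k:b_k=b\}$, with $q(b)=0$ for all other bids. Every bid then replicates either some type's lottery or abstention. Bidding $b_k$ gives type $k$ at least the profit from his own lottery. By IC and IR, the prescribed actions are optimal.

When $X(\mu_k)>0$, we have $\Pi_k>0$ and

$$q_k\Pi_k\ge q_k(b_k-\theta^k)D(b_k)\ge\Pi_k/5,$$

so $q_k\ge1/5$. By convexity, $V(b_k)\ge V(p)-D(p)(b_k-p)$ for every $p$. Integrating against $\mu_k$ gives $|\mu_k|V(b_k)\ge C(\mu_k)$. Hence

$$q(b_k)V(b_k)\ge C(\mu_k)/5\ge s_k/25.$$

Abstaining types have $s_k\le5C(\mu_k)=0$. Averaging over types proves the claim.

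**Part 2.** Let $D(p)=1/\max\{\theta^1,p,p^2\}$, which is regular and has $R\le1$. On $[\theta^1,1]$ we have $V(p)=1+\log(1/p)$. Choose costs and probabilities as in Lemma D.2, and let $q$ take values in $\{0,1\}$.

An admitted bid below $\theta^1$ loses money and is never made. On $[\theta^1,1]$, the profit $1-\theta^k/b$ is strictly increasing in $b$ for every type. So at most one admitted bid $b$ in this interval is ever made, and only by types with $\theta^k\le b$. If $j$ is the largest such type, this bid contributes at most

$$F^jV_j\le\frac{\kappa N}{N-1}.$$

Bids above 1 have $V<1$, so together they contribute at most $1\le\kappa/(N-1)$. Expected consumer surplus is therefore at most $\kappa(N+1)/(N-1)$. By Lemma D.2, its ratio to $OPT(Cent)$ is at most $1/m+\varepsilon$ for large $N$. □
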